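\documentclass[letterpaper, 10 pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{\mathrm{CVaR}_{\alpha}}
\newcommand{\CVb}{\overline{\mathrm{CVaR}}_{\alpha}}
\newcommand{\CVt}{\widetilde{\mathrm{CVaR}}_{\alpha}}

\begin{document}

\title{The Off-Policy Trust Region Bound on CVaR:\\ Counterexamples and a Short Proof\\ of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the upper bound on conditional value at risk (CVaR) that Kim and Oh state for their safe reinforcement learning method, off-policy TRC.
The bound assumes a Gaussian cost return.
Taken literally, this assumption makes the nonnegative return constant, and we prove the published inequality in that case.
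However, the method applies the Gaussian formula to random returns, and there the inequality is false, already with one state and two actions.
A proof at the intended strength is therefore impossible, and we prove two corrected bounds instead.
The first keeps the original surrogate functions, changes the coefficient of the penalty, and adds one term to it.
The second adds one term to the surrogate and recovers a penalty of the published form, a product of two policy distances.
Both follow from one telescoping sum and one coupling, without any external lemma.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{rust} region methods for safe reinforcement learning (RL) predict the constraint value of a new policy before running it.
In off-policy TRC \cite{offtrc}, Kim and Oh predict the CVaR of a new policy $\pi'$ from the critics of the current policy $\pi$ and the trajectories of a behavioral policy $\mu$.
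Their main theorem \cite[Theorem 1]{offtrc} states that CVaR exceeds the prediction by at most a multiple of $D(\mu,\pi')D(\pi,\pi')$, where $D$ is the maximal total variation (TV) distance.
Its proof combines a second-moment identity from \cite{trc}, a performance bound from \cite{meng}, and an estimate on doubly discounted state distributions.

The theorem has two readings.
If the cost return is exactly Gaussian, it is constant, because costs are nonnegative, and only the mean has to be bounded.
The method instead uses the Gaussian expression for CVaR, the mean plus a multiple of the standard deviation, as its risk measure for arbitrary returns.
This reading is explicit in the follow-up work \cite{sdac}.
\emph{Under this reading the theorem is false}, so we cannot prove it as stated.

In this paper, we replace $\pi$ by $\pi'$ one time step at a time and record the change in the first two moments of the return.
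This single computation replaces all three ingredients above, and it exposes a cross term that the published surrogate omits.

We make three contributions.
First, we give a self-contained proof of the published inequality under the literal Gaussian assumption.
Second, with the same short argument, we prove two corrected bounds that need no distributional assumption.
Finally, we show by counterexamples that both the cross term and a change of denominator are needed.

\section{RELATED WORK}

\subsection{Trust Region Bounds}
Kakade and Langford \cite{kakade} expressed the difference between two expected returns as a sum of advantages, and Schulman \textit{et al.} \cite{trpo} bounded the error of the resulting surrogate by coupling two policies.
Our proof applies these two ideas to the return and its square together.
Off-policy bounds on the mean with a product of two TV distances are due to Iwaki and Asada \cite{iwaki} and Meng \textit{et al.} \cite{meng}.
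In particular, (\ref{eq:mean}) below is the bound that \cite{offtrc} takes from \cite{meng}, and we reprove it.

\subsection{Second Moment of the Return}
The Bellman equation for the variance goes back to Sobel \cite{sobel}.
Prashanth and Ghavamzadeh \cite[Lemma 1]{prashanth} showed that the gradient of the second moment has two terms, and our cross term is a finite-difference form of their second term.
The on-policy analysis of Kim and Oh \cite[Theorems 1 and 2]{trc} has a first-order penalty and a standard deviation in the denominator.
Our Theorem \ref{thm:main} restores both features off-policy.
Tangri and Calliess \cite{canary} obtain an on-policy surrogate for the second moment by adding the accumulated cost to the state.
Our Theorem \ref{thm:product} uses an off-policy version of that surrogate, written in terms of the unaugmented critics.
We are not aware of an earlier counterexample to, or another proof of, \cite[Theorem 1]{offtrc}.

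\section{BACKGROUND}

\subsection{Cost Return and CVaR}
As in the proofs of \cite{offtrc}, the state and action spaces are finite.
We fix an initial distribution, a transition model, a discount factor $\gamma\in(0,1)$, and a cost $C(s,a,s')\ge0$.
With $c_t:=C(s_t,a_t,s_{t+1})$, the cost return of $\pi$ is $C_\pi:=\sum_{t\ge0}\gamma^tc_t$.
It lies in $[0,M]$, where $M:=\max C/(1-\gamma)$.
Let $J_C(\pi):=\E[C_\pi]$ and $J_S(\pi):=\E[C_\pi^2]$, and define
\begin{align*}
A_C^\pi(s,a)&:=\E[C_\pi|s_0=s,a_0=a]-\E[C_\pi|s_0=s],\\
A_S^\pi(s,a)&:=\E[C_\pi^2|s_0=s,a_0=a]-\E[C_\pi^2|s_0=s].
\end{align*}
For the new policy, write $m:=J_C(\pi')$ and $\sigma:=\sqrt{J_S(\pi')-m^2}$.
For a risk level $\alpha\in(0,1)$, let $k:=\phi(\Phi^{-1}(\alpha))/\alpha>0$, where $\phi$ and $\Phi$ are the standard normal density and distribution function, and let $k:=0$ for $\alpha=1$.
The quantity bounded in \cite{offtrc} is
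\begin{equation}
\label{eq:cvar}
\CV:=m+k\sigma .
\end{equation}
It is the mean of the upper $\alpha$-tail of $C_{\pi'}$ when $C_{\pi'}$ is Gaussian.
Throughout, $\CV$ denotes (\ref{eq:cvar}).

\subsection{The Bound of Off-Policy TRC}
Let $\E_\nu$ denote expectation over trajectories of a policy $\nu$, and let $u_C(s)$ and $u_S(s)$ be the averages of $A_C^\pi(s,a)$ and $A_S^\pi(s,a)$ over $a\sim\pi'(\cdot|s)$.
The surrogates $J_C^{\mu,\pi}(\pi')$ and $J_S^{\mu,\pi}(\pi')$ of \cite{offtrc} are, respectively,\footnote{In \cite{offtrc} they are written with discounted state distributions and the weight $\pi'/\mu$. Expanding the distributions gives (\ref{eq:surrogates}) whenever the weighting is valid, that is, when $\pi'(a|s)>0$ implies $\mu(a|s)>0$. All our examples satisfy this condition.}
\begin{equation}
\label{eq:surrogates}
\begin{aligned}
\bar m&:=J_C(\pi)+\sum\nolimits_{t\ge0}\gamma^t\,\E_\mu[u_C(s_t)],\\
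\bar J_S&:=J_S(\pi)+\sum\nolimits_{t\ge0}\gamma^{2t}\,\E_\mu[u_S(s_t)].
\end{aligned}
\end{equation}
Put $\bar v:=\bar J_S-\bar m^2$ and, if $\bar v\ge0$, $\CVb:=\bar m+k\sqrt{\bar v}$.
With $D(\mu,\pi):=\max_s\frac12\sum_a|\mu(a|s)-\pi(a|s)|$, we abbreviate
\begin{align*}
x&:=D(\mu,\pi'), & y&:=D(\pi,\pi'),\\
\epsilon_C&:=\max_{s,a}|A_C^\pi(s,a)|, & \epsilon_S&:=\max_{s,a}|A_S^\pi(s,a)|,\\
b_C&:=\frac{4\epsilon_C\gamma}{(1-\gamma)^2}, & b_S&:=\frac{4\epsilon_S\gamma^2}{(1-\gamma^2)^2}.
\end{align*}
Then \cite[Theorem 1]{offtrc} asserts that, for all $\mu$, $\pi$, and $\pi'$,
\begin{equation}
\label{eq:published}
\CV\le\CVb+(b_C+k\,\epsilon_{\mathrm{CVaR}})\,xy,
\end{equation}
with equality when $\pi=\pi'$, where
\begin{equation*}
\epsilon_{\mathrm{CVaR}}:=\frac{\big(\frac{4\epsilon_C\gamma}{1-\gamma^2}\big)^2xy+2b_Cm+b_S/2}{\CVb}.
\end{equation*}

\section{PROPOSED BOUNDS}

We first identify the term missing from (\ref{eq:surrogates}), and then state the bounds for the original and the corrected surrogate.

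\subsection{Surrogate Functions}
Let $G_t:=\sum_{i<t}\gamma^ic_i$ be the cost accumulated before time $t$.
The return equals $G_t+\gamma^tY_t$, where $Y_t$ is the return from time $t$ on, so its square is
\begin{equation}
\label{eq:square}
G_t^2+2\gamma^tG_tY_t+\gamma^{2t}Y_t^2 .
\end{equation}
The action at time $t$ affects the last two terms, but $\bar J_S$ accounts only for the last one.
The middle term gives rise to the \emph{cross term}
\begin{equation}
\label{eq:cross}
X^\nu:=2\sum\nolimits_{t\ge1}\gamma^t\,\E_\nu[G_t\,u_C(s_t)],\quad \nu\in\{\mu,\pi'\}.
\end{equation}
It can either be paid for in the penalty or be included in the surrogate.

\subsection{Upper Bound}
The published inequality holds when the standard deviation plays no role.

\begin{proposition}
\label{prop:literal}
Suppose that $\CVb$ is defined and positive.
If $C_{\pi'}$ is Gaussian, or more generally if $k\sigma\le k\sqrt{\bar v}$, then (\ref{eq:published}) holds, with equality when $\pi=\pi'$.
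\end{proposition}

For arbitrary returns, the original surrogates satisfy the following bound.

\begin{theorem}
\label{thm:main}
For any policies $\mu$, $\pi$, and $\pi'$, let
\begin{equation*}
\Delta:=(b_C^2xy+2b_Cm+b_S)\,xy+(1-\gamma)\,b_C\,m\,y .
\end{equation*}
Then $\bar v+\Delta\ge0$ and
\begin{equation}
\label{eq:root}
\CV\le\bar m+b_Cxy+k\sqrt{\bar v+\Delta}.
\end{equation}
In particular, if $\bar v>0$,
\begin{equation}
\label{eq:main}
\CV\le\CVb+b_Cxy+\frac{k\Delta}{2\sqrt{\bar v}} .
\end{equation}
Both are equalities when $\pi=\pi'$.
\end{theorem}

Appendix \ref{app:main} contains both proofs.
Inequality (\ref{eq:main}) differs from (\ref{eq:published}) in two structural ways: $\Delta$ has a term without the factor $x$, and the denominator is $2\sqrt{\bar v}$.
Two constants also change.
The term $b_S/2$ becomes $b_S$, and the squared coefficient becomes $b_C^2$, as it is in an intermediate step of \cite{offtrc}.
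The penalty still vanishes as $y\to0$, so a small trust region still controls the error.
Moreover, if $x\ge1-\gamma$, the new term is at most $b_Cm\,xy$, and the penalty is again a multiple of $xy$.

\subsection{Upper Bound in Product Form}
To obtain a product penalty for every $x$, put $\tilde v:=\bar v+X^\mu$ and $\CVt:=\bar m+k\sqrt{\tilde v}$.
The correction $X^\mu$ is linear in $\pi'$ and needs no new critic, only the values of $t$ and $G_t$ along the stored trajectories.

\begin{theorem}
\label{thm:product}
Let $B:=\max(\bar m,M-\bar m)$.
For any policies $\mu$, $\pi$, and $\pi'$, we have $\sigma^2\le\tilde v+(2b_CB+b_S)xy$.
If $\tilde v>0$, then
\begin{equation}
\label{eq:product}
\CV\le\CVt+\Big(b_C+k\,\frac{2b_CB+b_S}{2\sqrt{\tilde v}}\Big)xy,
\end{equation}
with equality when $\pi'=\pi$ or $\pi'=\mu$.
\end{theorem}

See Appendix \ref{app:product} for the proof.
Unlike (\ref{eq:published}), the right side of (\ref{eq:product}) does not involve the unknown mean $m$.

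\section{COUNTEREXAMPLES}

This section settles two questions.
\textbf{1)} Can another coefficient rescue (\ref{eq:published})?
\textbf{2)} Does (\ref{eq:published}) hold when the cross term vanishes?
Both answers are negative for all $\gamma,\alpha\in(0,1)$.

\subsection{Necessity of the Cross Term}
Take one state and two actions $a\in\{0,1\}$, where action $a$ costs $a$.
Let $\pi$ and $\pi'$ choose $a=1$ with probabilities $p$ and $q$.
Put $w_p:=1+2\gamma p/(1-\gamma)$.
Since $J_C(\pi)=p/(1-\gamma)$, we have
\begin{equation*}
\E[C_\pi^2|a_0=a]=a\,w_p+\gamma^2J_S(\pi).
\end{equation*}
Hence $J_S(\pi)=pw_p/(1-\gamma^2)$, $A_C^\pi=a-p$, and $A_S^\pi=(a-p)w_p$.
For every $\mu$, it follows that
\begin{equation*}
\bar m=m=\frac{q}{1-\gamma},\quad
\bar J_S=\frac{q\,w_p}{1-\gamma^2},\quad
J_S(\pi')=\frac{q\,w_q}{1-\gamma^2}.
\end{equation*}
Choose $q=\frac12$ and $p=\frac12-y$ with $0<y<\min(\frac12,\frac{1-\gamma}{4\gamma})$.
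Then $\sigma^2=\frac{1}{4(1-\gamma^2)}$ and $\bar v=\sigma^2\big(1-\frac{4\gamma y}{1-\gamma}\big)>0$.
Using $\sqrt{1-z}\le1-z/2$,
\begin{equation}
\label{eq:gap}
\CV-\CVb\ge\frac{2k\sigma\gamma}{1-\gamma}\,y>0 .
\end{equation}

For $\mu=\pi'$ we have $x=0$, so (\ref{eq:gap}) contradicts (\ref{eq:published}) \emph{whatever finite coefficient multiplies $xy$}.
For instance, with $\gamma=\frac12$ and $p=\frac38$, inequality (\ref{eq:published}) reads
\begin{equation*}
1+k/\sqrt3\le1+k/\sqrt6 .
\end{equation*}
For $\mu=\pi$, the published penalty is $O(y^2)$, so (\ref{eq:published}) also fails on-policy for all small $y>0$.
In this example the last term of $\Delta$ equals $(1+\gamma)(1+2y)(\sigma^2-\bar v)$, so it is tight within a factor of two as $y\to0$.

The faulty step is in the proof of \cite[Lemma 1]{offtrc}.
The function $\delta_f^{\pi'}$ there contains the cost value of $\pi'$, but it is identified with $u_S$, which contains the cost value of $\pi$.

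Allowing signed costs, so that returns can be nondegenerate Gaussians, does not help.
Add independent centered Gaussian noise of variance $3$ to each cost, and take $\gamma=\frac12$, $p=0$, $q=1$, and $\mu=\pi'$.
All three policies have Gaussian returns, $J_S(\pi)=4$, and $A_C^\pi=A_S^\pi=a$.
Thus $\bar m=m=2$, $\sigma^2=4$, and $\bar v=\frac43$, which violates (\ref{eq:published}) because $x=0$.

\subsection{Necessity of a New Denominator}
From the initial state, action $1$ leads to a state $s_+$ and action $0$ to a state $s_-$, at no cost.
At $s_\pm$, action $a\in\{0,1\}$ costs $a$ and leads to a cost-free absorbing state, where all policies agree.
At $s_\pm$, the policy $\pi$ is uniform, while $\pi'$ and $\mu$ choose $1$ at $s_+$ and $0$ at $s_-$.
Initially, $\pi$ and $\pi'$ move to $s_-$ with probability $2x$, and $\mu$ does so with probability $x$, where $0<x<\frac12$.

Then $D(\mu,\pi')=x$ and $y=\epsilon_C=\epsilon_S=\frac12$.
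The functions $u_C$ and $u_S$ equal $\pm\frac12$ at $s_\pm$ and vanish elsewhere.
Since $G_1=0$, both cross terms are zero.
We obtain
\begin{align*}
m&=\gamma(1-2x), & J_S(\pi')&=\gamma^2(1-2x),\\
\bar m&=\gamma(1-x), & \bar J_S&=\gamma^2(1-x).
\end{align*}
Thus $\sigma^2=2\gamma^2x(1-2x)$ and $\bar v=\gamma^2x(1-x)$.
As $x\to0$,
\begin{equation*}
\CV-\CVb=k\gamma(\sqrt2-1)\sqrt x+O(x).
\end{equation*}
The published penalty is $O(x)$ because $\CVb\to\gamma$, so (\ref{eq:published}) fails again.
The penalty in (\ref{eq:product}) has the correct order $\sqrt x$.
Here the faulty step in \cite{offtrc} is the replacement of the denominator $\sigma+\sqrt{\bar v}$ by CVaR, which can be much larger.

This example also has $|J_S(\pi')-\bar J_S|=(1-\gamma^2)^2b_Sxy$.
Letting $\gamma\to0$ shows that the factor $4$ in $b_S$ cannot be lowered in Lemma \ref{lem:moments} below.

\section{CONCLUSIONS}

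The CVaR bound of off-policy TRC holds for exactly Gaussian nonnegative returns, which are constant, and fails in general for the random returns to which the method is applied.
Switching policies one step at a time gives a short proof of a corrected bound, and adding the cross term to the surrogate recovers the product penalty.
These results concern the risk measure (\ref{eq:cvar}) with exact critics.
They do not dispute the experiments of \cite{offtrc}, and we have not tested the corrected surrogate in training.

\appendix

The following proofs use only the definitions above.

\subsection{Preliminary}

\begin{lemma}
\label{lem:moments}
For any policies $\mu$, $\pi$, and $\pi'$,
\begin{align}
|m-\bar m|&\le b_Cxy,\label{eq:mean}\\
|J_S(\pi')-\bar J_S-X^{\pi'}|&\le b_Sxy.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Let $Z_t$ be the return obtained by following $\pi'$ for the first $t$ steps and $\pi$ afterwards.
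Then $Z_0$ is distributed as $C_\pi$.
The moments of $Z_t$ tend to those of $C_{\pi'}$, because the costs from time $t$ on contribute at most $\gamma^tM$.

The rules generating $Z_t$ and $Z_{t+1}$ differ only in whether $a_t$ is drawn from $\pi$ or from $\pi'$.
Given the history $h_t:=(s_0,a_0,\dots,s_t)$, which determines $G_t$, this switch changes the mean of $Y_t$ by $u_C(s_t)$ and the mean of $Y_t^2$ by $u_S(s_t)$.
By (\ref{eq:square}),
\begin{align*}
\E Z_{t+1}-\E Z_t&=\gamma^t\,\E_{\pi'}[u_C(s_t)],\\
\E Z_{t+1}^2-\E Z_t^2&=\E_{\pi'}[2\gamma^tG_tu_C(s_t)+\gamma^{2t}u_S(s_t)].
\end{align*}
Summing over $t$ and subtracting (\ref{eq:surrogates}) gives
\begin{equation}
\label{eq:exact}
\begin{aligned}
m-\bar m&=\sum_{t\ge0}\gamma^t(\E_{\pi'}-\E_\mu)[u_C(s_t)],\\
J_S(\pi')-\bar J_S-X^{\pi'}&=\sum_{t\ge0}\gamma^{2t}(\E_{\pi'}-\E_\mu)[u_S(s_t)].
\end{aligned}
\end{equation}

Now run $\mu$ and $\pi'$ from the same initial state.
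While the histories agree, couple the actions so that they differ with probability at most $x$, and use the same transition if they coincide.
The histories $h_t$ then differ with probability at most $tx$, so every function $f$ satisfies
\begin{equation}
\label{eq:coupling}
|(\E_{\pi'}-\E_\mu)[f(h_t)]|\le2tx\max|f| .
\end{equation}
Advantages average to zero under $\pi$, so $u_C(s)=\sum_a(\pi'(a|s)-\pi(a|s))A_C^\pi(s,a)$, and likewise for $u_S$.
Hence
\begin{equation}
\label{eq:u}
|u_C|\le2\epsilon_Cy,\qquad|u_S|\le2\epsilon_Sy .
\end{equation}
Insert (\ref{eq:coupling}) and (\ref{eq:u}) into (\ref{eq:exact}), and use $\sum_tt\beta^t=\beta/(1-\beta)^2$ with $\beta=\gamma$ and $\beta=\gamma^2$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:literal} and Theorem \ref{thm:main}}
\label{app:main}

If $\pi=\pi'$, then $y=0$, $\bar m=m$, and $\bar v=\sigma^2$, which gives the equality case in both statements.

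\begin{proof}[Proof of Proposition \ref{prop:literal}]
A nonnegative Gaussian variable has $\sigma=0$, so in all cases $k\sigma\le k\sqrt{\bar v}$.
By (\ref{eq:mean}), $\CV-\CVb\le b_Cxy$.
Since $\CVb>0$, we have $\epsilon_{\mathrm{CVaR}}\ge0$, and (\ref{eq:published}) follows.\footnote{If the Gaussian assumption is made for every policy, positivity is automatic whenever $\epsilon_{\mathrm{CVaR}}$ is defined. The uniform policy then has a constant return $c\ge0$ and gives positive probability to every feasible finite history. Hence $|G_t-c|\le\gamma^tM$ on all such histories, and every feasible trajectory has return $c$. The advantages therefore vanish at reachable states, and $\CVb=c$.}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $G_t\ge0$ and $\E_{\pi'}[G_t]\le m$, (\ref{eq:cross}) and (\ref{eq:u}) give
\begin{equation*}
X^{\pi'}\le\frac{4\epsilon_C\gamma}{1-\gamma}\,my=(1-\gamma)b_Cmy .
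\end{equation*}
By Lemma \ref{lem:moments},
\begin{equation*}
\sigma^2-\bar v=J_S(\pi')-\bar J_S+(\bar m-m)^2+2m(\bar m-m)\le\Delta .
\end{equation*}
Together with (\ref{eq:mean}), this proves (\ref{eq:root}).
Then (\ref{eq:main}) follows from
\begin{equation}
\label{eq:tangent}
\sqrt{v+z}\le\sqrt v+\frac{z}{2\sqrt v}\qquad(v>0,\ z\ge0),
\end{equation}
which is checked by squaring.
\end{proof}

\subsection{Proof of Theorem \ref{thm:product}}
\label{app:product}

\begin{proof}
Write $m^2-\bar m^2=2\bar m(m-\bar m)+(m-\bar m)^2$.
By (\ref{eq:cross}) and the first line of (\ref{eq:exact}),
\begin{align*}
\sigma^2-\tilde v={}&\big(J_S(\pi')-\bar J_S-X^{\pi'}\big)-(m-\bar m)^2\\
&+2\sum_{t\ge0}\gamma^t(\E_{\pi'}-\E_\mu)\big[(G_t-\bar m)\,u_C(s_t)\big].
\end{align*}
The first line on the right is at most $b_Sxy$ by (\ref{eq:second}).
Since $0\le G_t\le M$, we have $|G_t-\bar m|\le B$, so the second line is at most $2b_CBxy$ by (\ref{eq:coupling}) and (\ref{eq:u}).
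This proves the bound on $\sigma^2$, and (\ref{eq:mean}) and (\ref{eq:tangent}) give (\ref{eq:product}).
If $xy=0$, then $m=\bar m$ and every term on the right vanishes, so $\sigma^2=\tilde v$ and equality holds.
\end{proof}

\begin{thebibliography}{10}

\bibitem{offtrc}
D. Kim and S. Oh, ``Efficient off-policy safe reinforcement learning using trust region conditional value at risk,'' \emph{IEEE Robotics and Automation Letters}, 2022, arXiv:2312.00342.

\bibitem{trc}
D. Kim and S. Oh, ``TRC: Trust region conditional value at risk for safe reinforcement learning,'' \emph{IEEE Robotics and Automation Letters}, 2022, arXiv:2312.00344.

\bibitem{meng}
W. Meng, Q. Zheng, Y. Shi, and G. Pan, ``An off-policy trust region policy optimization method with monotonic improvement guarantee for deep reinforcement learning,'' \emph{IEEE Transactions on Neural Networks and Learning Systems}, vol.~33, 2022.

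\bibitem{sdac}
D. Kim, K. Lee, and S. Oh, ``Trust region-based safe distributional reinforcement learning for multiple constraints,'' in \emph{Advances in Neural Information Processing Systems}, 2023, arXiv:2301.10923.

\bibitem{kakade}
S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{International Conference on Machine Learning}, 2002.

\bibitem{trpo}
J. Schulman, S. Levine, P. Moritz, M. Jordan, and P. Abbeel, ``Trust region policy optimization,'' in \emph{International Conference on Machine Learning}, 2015.

\bibitem{iwaki}
R. Iwaki and M. Asada, ``On- and off-policy monotonic policy improvement,'' 2017, arXiv:1710.03442.

\bibitem{sobel}
M. J. Sobel, ``The variance of discounted Markov decision processes,'' \emph{Journal of Applied Probability}, vol.~19, 1982.

\bibitem{prashanth}
Prashanth L. A. and M. Ghavamzadeh, ``Variance-constrained actor-critic algorithms for discounted and average reward MDPs,'' 2014, arXiv:1403.6530.

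\bibitem{canary}
R. Tangri and J.-P. Calliess, ``Cantelli constrained policy optimization,'' 2026, arXiv:2601.22993.

\end{thebibliography}

\end{document}
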